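# The Price of Scalability in Tensor Slice Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ matrices of size $m\times m$ that share $r$-dimensional row and column spaces and are observed in Gaussian noise. We ask how well they can be recovered by an algorithm that reads the data only through matrix-vector products. The products may be chosen adaptively, and all other computation is free.

Unrestricted estimators attain mean-squared error $O(r^2/m^2+r/(mn))$. We prove that with $r\,\mathrm{polylog}(m)$ products per slice, the minimax error is $r^2/m^2+r/(m\sqrt n)$ up to logarithmic factors, for all $n\le m^2$ and $r\le m/\log^2m$. The same argument establishes the $m^{3/4}$ barrier for tensor PCA in this model, with no complexity assumption.

For a fixed number of slices and random orthogonal cores of rank $\log m\ll r\le m^{o(1)}$, we find the exact threshold. If the signal-to-noise ratio per slice exceeds $1/(2\sqrt{n-1})$, then $O(\log m)$ products suffice to detect the signal and correlate with it. Below that value, $m^{1/2-o(1)}$ products are necessary.

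## 1 Introduction

A retailer keeps several customer-by-product tables: one for purchases, one for clicks, one for returns, and so on. Each table may be too noisy to use alone. If the same few customer and product traits drive all of them, however, the tables can be pooled.

Farias and Li (2017) modeled such tables as the slices of a tensor of low *slice rank*. They set two goals for a recovery algorithm.

**Accuracy:** Their minimax lower bound is $r^2/m^2+r/(mn)$. It suggests that $n$ slices could divide the cost of learning the traits by $n$.

**Scalability:** Dense operations are unaffordable at retail scale, so the algorithm should run on matrix-vector products.

Their algorithm nearly meets both goals when every component of the signal is strong. Can any algorithm meet both without that assumption? We show that none can.

### 1.1 Contribution

**A square-root law:** With $r\,\mathrm{polylog}(m)$ products per slice, $n$ slices divide the worst-case cost of learning the traits by $\sqrt n$, up to logarithms (Theorems 1 and 2). For rank $m^{o(1)}$ and $n\le m^{2/3-\Omega(1)}$, even a small power of $m$ products per slice does not improve this (Corollary 1).

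**An unconditional barrier for tensor PCA:** For a random rank-one $m\times m\times m$ signal of norm $m^{3/4-\eta}$, with $0<\eta<1/4$, recovery requires $\Omega(m^{4\eta})$ products with some slice (Proposition 1). Unrestricted recovery is possible at norm of order $m^{1/2}$.

**A sharp threshold:** For fixed $n$ and random orthogonal cores of rank $\log m\ll r\le m^{o(1)}$, the number of products needed jumps from logarithmic to polynomial at signal-to-noise ratio $1/(2\sqrt{n-1})$ (Theorem 4).

These results concern access to the data rather than running time. They allow unlimited computation between products, but they do not cover algorithms that read every entry separately.

Section 2 defines the model. Section 3 states the first lower bound and reviews earlier work. Section 4 gives two algorithms, §5 gives their guarantees and the sharp threshold, and §6 concludes. All proofs are in the Appendix.

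## 2 Model and Problem

We observe $X^j=M^j+Z^j\in\mathbb R^{m\times m}$ for $j=1,\dots,n$, where the noise entries are independent $N(0,1)$. This noise is balanced in the sense of Farias and Li, so our lower bounds also hold over their larger noise class.

The tensor $M$ has *slice rank* at most $r$ if $M^j=US^jV^\top$ for common $U,V\in\mathbb R^{m\times r}$. The matrices $S^j$ are its *cores*. Its unfoldings are $M_{(1)}=[M^1\cdots M^n]$ and $M_{(2)}=[M^{1\top}\cdots M^{n\top}]$. Let $\mathcal M_r$ be the set of tensors with slice rank at most $r$ and entries in $[-1,1]$. The loss is
$$\mathrm{MSE}(\hat M)=\frac{1}{nm^2}\,\mathsf E\|\hat M-M\|_F^2 .$$
A lower bound on MSE also bounds the error of the worst slice.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ are universal unless stated otherwise.

### 2.1 Matrix-vector algorithms

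**Definition 1.** *A* matrix-vector algorithm *repeatedly chooses a slice $j$ and a vector $x$. It receives either $X^jx$ (a right product) or $X^{j\top}x$ (a left product), as it prefers. Its choices and output are arbitrary measurable functions of earlier answers and a random seed.*

Examples include power and Lanczos iterations on unfoldings, tensor power iteration, alternating least squares, higher-order orthogonal iteration, and gradient descent on the factors. At rank $r$, one iteration of any of these takes $O(r)$ products per slice.

Define
$$\mathcal R(q)=\inf_{\hat M}\ \sup_{M\in\mathcal M_r}\mathrm{MSE}(\hat M),$$
where the infimum is over algorithms making at most $q$ products with each slice.

### 2.2 Random tensors

Our hard instances have the form
$$M^j=\sqrt{\beta/m}\;US^jV^\top, \tag{1}$$
where $U$ and $V$ have independent $N(0,1)$ entries. The cores are independent of each other and of $U,V$. We use two kinds:

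- *Gaussian cores* have independent $N(0,1/r)$ entries.
- *Orthogonal cores* are Haar distributed on $O(r)$. For $r=1$ they are random signs.

The parameter $\beta$ is the signal-to-noise ratio of one slice.

When an algorithm outputs a subspace, we denote the projector onto it by $\hat P$. A random $k$-dimensional subspace has $\mathsf E\|\hat PU\|_F^2=kr$. A subspace with constant correlation to the signal has $\|\hat PU\|^2\ge cm$.

## 3 A Lower Bound and Incumbent Approaches

Put $p=(q+r+\log m)/r$. This is roughly the number of passes over the data with blocks of $r$ vectors.

**Theorem 1.** *Let $m$ be sufficiently large, $n\le m^2$ and $r\le m/\log^2m$. For every $q$,*
$$\mathcal R(q)\ \ge\ c\left[\frac{r^2}{m^2}+\frac{r}{m\sqrt{p(n+p)}}\right].$$

The theorem follows from a statement about subspaces.

**Proposition 1.** *Let $n\le m^2$ and $r\le m$. Draw $M$ from (1) with Gaussian cores and $\beta\le 1/\big(6000\sqrt{p(n+p)}\big)$. Suppose an algorithm makes at most $q$ products per slice and outputs a subspace of dimension at most $r$. Then*
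$$\mathsf P\big(\|\hat PU\|^2>200\,pr\big)\le 2m^{-3}+2e^{-m/2}.$$

For $r=1$ and $n=m$, model (1) is asymmetric tensor PCA with signal norm $\lambda\approx m\sqrt\beta$. The proposition rules out recovery when $p\le cm^3/\lambda^4$ and $p=o(m)$. This gives the claim in §1.1.

### 3.1 Incumbent Approaches

Without restrictions on access, least squares attains $O(r^2/m^2+r/(mn))$; see Appendix C and Zhang and Xia (2018). The gap between this rate and efficient methods has been studied since Montanari and Richard (2014).

Some evidence for the gap is conditional on variants of the planted clique conjecture (Zhang and Xia 2018; Brennan and Bresler 2020). Other results concern restricted classes of algorithms:

- sum-of-squares relaxations (Hopkins et al. 2017);
- low-degree polynomials (Kunisky et al. 2019; Agterberg 2026 for common subspaces);
- gradient and Langevin dynamics (Ben Arous et al. 2020);
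- statistical queries and bounded memory (Dudeja and Hsu 2021, 2024).

None of these covers general matrix-vector algorithms, which get exact answers, remember all of them, and process them arbitrarily.

Matrix-vector lower bounds are well developed for a single matrix (Simchowitz et al. 2018; Braverman et al. 2020; Bakshi and Narayanan 2023; Zhang et al. 2026). The closest work is Simchowitz et al., from which we take the fresh-noise reduction and the use of truncated likelihood ratios. For a single spiked matrix, however, $O(\log m)$ products suffice at every fixed signal strength above the statistical threshold. With many slices, each answer is scrambled by an unknown core. Our proofs measure how little of this scrambling an adaptive algorithm can undo. To our knowledge, they give the first unconditional proof of the $\sqrt n$ barrier for this class of algorithms.

## 4 Two Algorithms for Slice Learning

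**Shifted slice learning:** The first algorithm is that of Farias and Li, implemented by randomized subspace iteration. Subtracting a multiple of the identity lets logarithmically many iterations suffice for every $n$.

> **Algorithm 1.** Input: $X$, $r$.
> 1. For $i=1,2$, let $Y_i=X_{(i)}X_{(i)}^\top-(mn-26m\sqrt n)I$.
> 2. Let $\hat P_i$ project onto the range of $Y_i^{2\lceil\log m\rceil+1}\Omega_i$, where $\Omega_i$ is an $m\times(2r+2)$ Gaussian matrix.
> 3. Output $\hat M^j=\hat P_1X^j\hat P_2$, with entries clipped to $[-1,1]$.

**Slice learning on a tree:** The second algorithm is for fixed $n\ge2$ and $\beta>1/(2\sqrt{n-1})$. Color the edges of the $n$-regular tree so that each vertex meets each of the colors $1,\dots,n$ once. Call its two vertex classes *left* and *right*.

The tree has spectral radius $2\sqrt{n-1}$. Hence it contains a finite ball $\mathcal T$ whose adjacency matrix $A$ has top eigenvalue $\rho_0>1/\beta$. Choose $\omega$ with
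$$\frac1{\sqrt\beta\,\rho_0}<\omega<\frac1{\sqrt{\rho_0}}. \tag{2}$$

Let $L(X)$ be the symmetric block matrix indexed by the vertices of $\mathcal T$, defined as follows. If an edge of color $j$ joins a left vertex $g$ to a right vertex $h$, then block $(g,h)$ is $X^j/\sqrt m$ and block $(h,g)$ is its transpose. All other blocks are zero. With $\Delta$ the diagonal matrix of degrees in $\mathcal T$, set
$$H(X)=I+\omega^2\,\Delta\otimes I_m-\omega L(X).$$

> **Algorithm 2.** Input: $X$, $\beta$.
> 1. Let $C_H=1+\omega^2n+\omega n(3+2\sqrt\beta)$. Run $O(\log m)$ power iterations on $C_HI-H(X)$ from a Gaussian start, obtaining a unit vector $x=(x_g)_{g\in\mathcal T}$.
> 2. Report a signal if $x^\top H(X)x\le0$.
> 3. Output the span of the blocks $x_g$ at left vertices.

A tree has no cycles, so a change of basis at each vertex removes all the unknown cores at once. The form of $H$ is borrowed from the Bethe Hessian (Saade et al. 2014). Lifting a tensor to a larger matrix is in the spirit of Wein et al. (2019).

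### 4.1 Practical Considerations

Neither algorithm forms its large matrix. Multiplying a vector by $Y_i$ takes two products per slice, and multiplying by $H(X)$ takes two per edge of $\mathcal T$. The tree does not depend on $m$ or $r$, but it grows as $\beta$ approaches the threshold. Both algorithms use the noise variance.

## 5 Recovery Guarantees and a Sharp Threshold

**Theorem 2.** *Under the size assumptions of Theorem 1, Algorithm 1 makes at most $Cr\log m$ products per slice. For every $M\in\mathcal M_r$ it satisfies*
$$\mathrm{MSE}(\hat M)\le C\left[\frac{r^2}{m^2}+\frac r{m\sqrt n}\right].$$

The proof is standard, and related gap-free bounds with exact singular vectors appear in Lee and Wang (2023). Together, Theorems 1 and 2 determine $\mathcal R(q)$ up to logarithms for $Cr\log m\le q\le r\,\mathrm{polylog}(m)$.

The bound in Theorem 1 weakens as the budget grows. Our next bound has a signal condition that does not depend on the budget. Let $S^j$ and $\tilde S^j$ be two independent sets of orthogonal cores, and define
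$$\Psi=\sum_{j=1}^nS^j\otimes\tilde S^j,\qquad \rho_D=\big(\mathsf E\|\Psi\|^{2D}\big)^{1/(2D)} .$$
This is a matrix version of the overlap between two independent signals used in low-degree calculations.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $D=\lceil10\varepsilon^{-1}\log m\rceil$. Draw $M$ from (1) with orthogonal cores. Let $m\to\infty$, with $n$, $\beta$, $r\le m$ and $1\le T<m$ allowed to vary. Assume*
$$\beta\rho_D\le1-\varepsilon\qquad\text{and}\qquad Tr\sqrt{\beta/m}\to0 .$$
*Then the following hold for any algorithm making at most $T$ products in total.*

1. *The laws of its answers under (1) and under $M=0$ have total variation distance $o(1)$.*
2. *If it outputs a $k$-dimensional subspace, then $\|\hat PU\|_F^2=O_{\mathsf P}(kr)$.*

The output is therefore within a constant factor of a random guess. Estimating $\rho_D$ gives two consequences.

**Corollary 1.** *Fix $\eta>0$. If $r=m^{o(1)}$, $q\ge1$ and $qn^{3/4}\le m^{1/2-\eta}$, then for large $m$,*
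$$\mathcal R(q)\ge \frac{c\,r}{m\sqrt{n\log m}} .$$

**Theorem 4.** *Fix $n\ge2$ and $\beta>0$. Draw $M$ from (1) with orthogonal cores, and let $m\to\infty$.*

1. *Suppose $\beta<1/(2\sqrt{n-1})$, $r/\log m\to\infty$ and $r=o(\sqrt m)$. Then both conclusions of Theorem 3 hold for every algorithm making $o(\sqrt m/r)$ products.*
2. *Suppose $\beta>1/(2\sqrt{n-1})$ and $r=o(m)$. Then Algorithm 2 makes $O(\log m)$ products and distinguishes (1) from $M=0$ with error probability $o(1)$. Its output has bounded dimension and satisfies $\|\hat PU\|^2\ge cm$ with probability $1-o(1)$. The constants depend on $n$ and $\beta$.*

**Comparison with unrestricted access:** Least squares has small relative error once $\beta\ge C/n$. For large fixed $n$, there is thus a wide range of signals that can be recovered but are invisible to algorithms making $m^{1/2-\Omega(1)}$ products, at ranks $\log m\ll r\le m^{o(1)}$.

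**Comparison with unfolding:** At fixed rank, the singular vectors of an unfolding become informative at $\beta=1/\sqrt n$ (Benaych-Georges and Nadakuditi 2012). Algorithm 2 improves on this by a factor tending to two as $n$ grows.

## 6 Conclusion

For matrix-vector algorithms with polylogarithmically many passes, the worst-case benefit of $n$ slices is $\sqrt n$ up to logarithms. Some signal-strength assumption, such as that of Farias and Li, is therefore necessary for scalable recovery at the unrestricted rate.

We have not determined the exact cost below the threshold. In the setting of Theorem 4 with $r=m^{o(1)}$, our lower bound is $m^{1/2-o(1)}$ products, while $mn$ products read the whole tensor.

## Appendix

We repeatedly use the following standard fact. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt a\pm(\sqrt b+t)$, except with probability $e^{-t^2/2}$ on each side. In the lower bounds we condition on the algorithm's seed.

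### A. Two reductions

**Lemma 1.** *In proving lower bounds, we may assume that the queries on each side of each slice are orthonormal, and that the answer at step $t$ is*
$$y_t=M^{j_t}x_t+z_t\qquad\text{or}\qquad y_t=M^{j_t\top}x_t+z_t,$$
*with a fresh $z_t\sim N(0,I_m)$.*

*Proof.* By linearity, only the component of a query orthogonal to earlier queries on the same side of that slice needs to be asked.

Let $P_j$ and $R_j$ project onto the earlier left and right queries to slice $j$. By induction, given $M$ and the past, the matrices $(I-P_j)Z^j(I-R_j)$ are independent standard Gaussians on their respective subspaces.

For a new right query $x$, the vector $P_jX^jx$ is already known. The remainder $(I-P_j)X^jx$ has the conditional law of $(I-P_j)(M^jx+z)$. So the true answer can be simulated from the fresh-noise answer, without knowing $M$. Left queries are symmetric. ∎

**Lemma 2.** *Let $M\ne0$ have the form (1), with $\sigma_{\min}(U)^2\ge2m/3$. Let $\hat P$ project onto the top $r$ left singular vectors of $\hat M_{(1)}$. If $\|\hat M-M\|_F\le\|M\|_F/4$, then $\|\hat PU\|^2\ge m/2$.*

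*Proof.* Since $\hat P\hat M_{(1)}$ is a best rank-$r$ approximation of $\hat M_{(1)}$,
$$\|(I-\hat P)M_{(1)}\|_F\le\|M_{(1)}-\hat P\hat M_{(1)}\|_F\le2\|\hat M-M\|_F\le\|M\|_F/2 .$$
Hence
$$\tfrac34\|M\|_F^2\le\|\hat PM_{(1)}\|_F^2\le\|\hat PU\|^2\,\|M\|_F^2/\sigma_{\min}(U)^2. \qquad∎$$

### B. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Append at most $r$ left queries to slice 1, so that its left queries span a space containing the output. Each slice now receives at most $q+r\le pr$ queries.

Put $K=200pr$. Let $\tau$ be the first step at which, counting the query just chosen, some $j$ has $\|P_jU\|^2>K$ or $\|R_jV\|^2>K$. Set $\tau=\infty$ if there is no such step. It suffices to bound $\mathsf P(\tau<\infty)$.

The event $\mathcal N=\{\|U\|,\|V\|\le3\sqrt m\}$ fails with probability at most $2e^{-m/2}$. For a unit vector $a\in\mathbb R^r$, let $E_a$ be the event that $\mathcal N$ holds, step $\tau$ is a left query, and $|P_{j_\tau}Ua|^2\ge K/4$.

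The unit sphere has a $1/2$-net of size at most $5^r$. The map $(U,S^j)\mapsto(UO,O^\top S^j)$, for $O$ orthogonal, preserves the prior, $M$ and $\tau$. Therefore a left violation on $\mathcal N$ has probability at most $5^r\,\mathsf P(E_{e_1})$.

*Removing one column.* Let $u=Ue_1$ and $\kappa^2=\beta/(mr)$. Write
$$M^j=M_0^j+\kappa\,u\,g_j^\top V^\top,$$
where $g_j\sim N(0,I_r)$ is $\sqrt r$ times the first row of $S^j$. Then $M_0$ is independent of $u$ and of $g=(g_j)$.

Let $\mathsf P_0$ be the law in which the oracle uses $M_0$ in place of $M$. We still draw $u$ and use it to define $\tau$. Under $\mathsf P_0$, all queries are independent of $u$. Since $\mathsf Ee^{\chi_k^2/4}=2^{k/2}$,
$$\mathsf P_0(E_{e_1})\le n\,2^{pr/2}e^{-K/16}. \tag{3}$$

*Comparing the laws.* Condition on $U$, $V$ and the other rows of the cores, and assume $\mathcal N$. Whether $t<\tau$ is then determined before $y_t$ is drawn. The event $E_{e_1}$ is determined by $(y_t)_{t<\tau}$.

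The likelihood ratio of these answers with respect to $\mathsf P_0$ is $L=\mathsf E_gL_g$, where
$$L_g=\exp\sum_{t<\tau}\Big(\langle z_t,B_tg_{j_t}\rangle-\tfrac12|B_tg_{j_t}|^2\Big).$$
Here $z_t$ is the noise under $\mathsf P_0$. For a right query $B_t=\kappa\,ux_t^\top V$, and for a left query $B_t=\kappa\langle u,x_t\rangle V$. Using the projectors onto the queries made before $\tau$,
$$J_j:=\sum_{t<\tau:\,j_t=j}B_t^\top B_t=\kappa^2\big(|u|^2\,V^\top R_jV+|P_ju|^2\,V^\top V\big)\preceq\alpha I,$$
where $\alpha=18\kappa^2mK=3600\beta p$. The assumption on $\beta$ gives $\alpha^2\le0.36\,p/(n+p)$.

The matrices $J_j$ depend on the answers. We remove this dependence by topping each one up to $\alpha I$. With fresh $\xi_j\sim N(0,I_r)$, define
$$w_j=\sum_{t<\tau:\,j_t=j}B_t^\top z_t+(\alpha I-J_j)^{1/2}\xi_j,\qquad L_g^+=\exp\Big(\sum_j\langle w_j,g_j\rangle-\frac\alpha2|g|^2\Big).$$
For every fixed $g$, we have $\mathsf E_\xi L_g^+=L_g$ and $\mathsf E_0L_g^+=1$. Moreover $L_g^+L_{g'}^+=L_{g+g'}^+e^{\alpha\langle g,g'\rangle}$. By Jensen's inequality,
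$$\mathsf E_0L^2\le\mathsf E_{g,g'}e^{\alpha\langle g,g'\rangle}=(1-\alpha^2)^{-nr/2}\le e^{nr\alpha^2}\le e^{0.36pr}.$$

Now apply Cauchy–Schwarz, (3), and $n\le m^2\le e^{2pr}$:
$$5^r\,\mathsf P(E_{e_1})\le5^r\exp\Big(\tfrac12(0.36+2+0.35-12.5)\,pr\Big)\le e^{-3pr}\le m^{-3}.$$
Right violations are treated in the same way. ∎

*Proof of Theorem 1.* For the first term, support each slice on a fixed $r\times r$ block and fill the block with independent random signs. Each of these $nr^2$ entries has Bayes risk at least $c$. Hence $\mathcal R(q)\ge cr^2/m^2$.

If $400pr\ge m$, the second term is at most $r/(mp)\le400r^2/m^2$, and we are done.

Otherwise, use the prior of Proposition 1 with the largest allowed $\beta$. The following hold with probability $1-o(1)$.

- Both $\sigma_{\min}(U)^2$ and $\sigma_{\min}(V)^2$ are at least $2m/3$.
- $M\in\mathcal M_r$. Indeed, all rows of $U$ and $V$ have squared norm $O(r+\log m)$. Given them, each entry of $M$ is Gaussian with variance $O\big((r+\log m)^2/(mr)\big)=o(1/\log m)$.
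- $\|\hat M-M\|_F>\|M\|_F/4$. This follows from Proposition 1 and Lemma 2, since $200pr<m/2$.

On the first event, $\|M\|_F^2\ge\frac49\beta m\sum_j\|S^j\|_F^2$. The sum is distributed as $\chi^2_{nr^2}/r$, so it is at least $nr/4$ with probability at least $1/2$.

Thus, with probability at least $1/3$, we have both $M\in\mathcal M_r$ and $\|\hat M-M\|_F^2\ge\beta mnr/144$. It follows that $\mathcal R(q)\ge c\beta r/m$. ∎

### C. Proof of Theorem 2

The unit-norm tensors of slice rank at most $k$ have $\delta$-nets of size $(C/\delta)^{2mk+k^2n}$. To see this, cover the two orthonormal factors in operator norm and the cores in Frobenius norm. Dudley's inequality and Gaussian concentration then give
$$\mathsf E\sup_N\langle Z,N\rangle^2\le C(mk+k^2n), \tag{4}$$
where $N$ ranges over these tensors. The least-squares error $\|\hat M-M\|_F$ is at most twice this supremum with $k=2r$. This gives the unrestricted rate quoted in §3.1.

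Now consider Algorithm 1. Let $\Pi$ project onto the row space of $M_{(1)}$. Except with probability $Ce^{-m/2}$,
$$\|Z_{(1)}Z_{(1)}^\top-mnI\|\le8m\sqrt n,\qquad\|Z_{(1)}\Pi\|^2\le9m .$$
Also,
$$\pm\big(M_{(1)}Z_{(1)}^\top+Z_{(1)}M_{(1)}^\top\big)\preceq\tfrac12M_{(1)}M_{(1)}^\top+2Z_{(1)}\Pi Z_{(1)}^\top .$$
On this event, therefore,
$$\tfrac12M_{(1)}M_{(1)}^\top\preceq Y_1\preceq\tfrac32M_{(1)}M_{(1)}^\top+52m\sqrt n\,I .$$
In particular, $\sigma_{r+1}(Y_1)\le52m\sqrt n$.

Apply Corollary 10.10 of Halko et al. (2011), with target rank and oversampling both equal to $r+1$. For the range of $Y_1^{2s+1}\Omega_1$, it gives
$$\mathsf E_\Omega\|(I-\hat P_1)Y_1\|\le(C\sqrt m)^{1/(2s+1)}\sigma_{r+1}(Y_1).$$
With $s=\lceil\log m\rceil$, we obtain
$$\mathsf E_\Omega\|(I-\hat P_1)M_{(1)}\|_F^2\le2r\,\mathsf E_\Omega\|(I-\hat P_1)Y_1\|\le Crm\sqrt n .$$
The same holds for the second unfolding.

Before clipping, the error in Frobenius norm is at most
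$$\|(I-\hat P_1)M_{(1)}\|_F+\|(I-\hat P_2)M_{(2)}\|_F+\Big(\sum_j\|\hat P_1Z^j\hat P_2\|_F^2\Big)^{1/2}.$$
The last term is controlled by (4) with $k=2r+2$. Clipping cannot increase the error, and it limits the contribution of the exceptional event to the MSE to $Ce^{-m/2}$. The product count follows from §4.1. ∎

### D. Proof of Theorem 3

The idea is to reverse the experiment. We run the algorithm on pure noise and construct $U,V$ afterwards. In the reversed experiment, the cores are independent of everything the algorithm did.

Use Lemma 1, and pad the algorithm to exactly $T$ steps. Let $F=(y_1,\dots,y_T)$ and $S=(S^j)$. Note that $\beta\le1$, because $\rho_D^2\ge\mathsf E\|\Psi\|_F^2/r^2=n$.

**Step 1: Coordinates.** The columns of $U$ lie in a *left* copy of $\mathbb R^m$, and those of $V$ lie in a *right* copy. Put $\zeta(x)=U^\top x$ for left vectors and $\zeta(x)=V^\top x$ for right vectors.

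Apply Gram–Schmidt to $x_1,y_1,x_2,y_2,\dots$, each in its own copy, skipping vectors already in the span. Then complete both bases by a fixed rule. This gives an ordered list of $2m$ basis vectors, determined by $F$. Write
$$y_t=y_t^{\parallel}+\sqrt m\,\ell_t\,e_t .$$
Here $y_t^\parallel$ lies in the span of the $d_t$ earlier basis vectors in the same copy, and $e_t$ is the new basis vector. It exists almost surely because $T<m$.

For a right query, put $\Xi_t=U$ and $b_t=\sqrt\beta\,S^{j_t}\zeta(x_t)$. For a left query, put $\Xi_t=V$ and $b_t=\sqrt\beta\,S^{j_t\top}\zeta(x_t)$. Under the true law $\mathsf P$,
$$y_t=\Xi_tb_t/\sqrt m+z_t .$$

Fix $\delta\in(0,1)$, and set
$$h=64r/\varepsilon^2,\qquad K_1=\beta Th/\delta,\qquad K_2=2Th/\delta.$$
Let $a_t=b_t$ if
$$\sum_{s\le t}|b_s|^2\le K_1\qquad\text{and}\qquad\sum_{e\text{ listed before }e_t}|\zeta(e)|^2\le K_2, \tag{5}$$
and let $a_t=0$ otherwise. Then $\sum_t|a_t|^2\le K_1$. The vector $a_t$ depends only on $S$, on $y_1,\dots,y_{t-1}$, and on the values $\zeta(e)$ listed before $e_t$. Let $\mathcal G$ be the event that (5) holds for all $t$.

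**Step 2: Reversal.** Define two more laws for $(F,S,U,V)$.

- Under $\mathsf P'$, draw $S,U,V$ from the prior and answer with $y_t=\Xi_ta_t/\sqrt m+z_t$. This law agrees with $\mathsf P$ on $\mathcal G$.
- Under $\mathsf Q$, draw $S$ from the prior and answer with independent $y_t\sim N(0,I)$. Then define $U,V$ by going down the list of basis vectors. Set $\zeta(e_t)=g_{e_t}+\ell_ta_t$, and set $\zeta(e)=g_e$ for every other basis vector. The $g_e$ are independent $N(0,I_r)$.

Take as reference measure the product of the prior and the pure-noise law of $F$. The log-densities of $\mathsf Q$ and $\mathsf P'$ are, respectively,
$$\sum_t\Big(\ell_t\langle\zeta(e_t),a_t\rangle-\frac{\ell_t^2|a_t|^2}2\Big)\qquad\text{and}\qquad\sum_t\Big(\frac{y_t^\top\Xi_ta_t}{\sqrt m}-\frac{|\Xi_ta_t|^2}{2m}\Big).$$
Subtracting gives
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P')=\sum_t\mathsf E_{\mathsf Q}\Big[-\frac{(y_t^\parallel)^\top\Xi_ta_t}{\sqrt m}+\frac{|\Xi_ta_t|^2}{2m}-\frac{\ell_t^2|a_t|^2}2\Big].$$

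We can generate $\mathsf Q$ sequentially, drawing $g_e$ when $e$ is listed. Condition on everything generated before $y_t$. The first term then has mean zero, and $\ell_t^2$ has mean $(m-d_t)/m$.

Expand $|\Xi_ta_t|^2$ in the basis of the copy containing $y_t$. Its conditional mean is
$$\sum_{e\text{ earlier}}\langle\zeta(e),a_t\rangle^2+(m-d_t)|a_t|^2+\mathsf E\Big[\sum_{s\ge t}\ell_s^2\langle a_s,a_t\rangle^2\,\Big|\,\text{past}\Big],$$
with both sums restricted to that copy.

The middle term cancels the contribution of $\ell_t^2$. By (5), the first sum is at most $K_2|a_t|^2$. The last term is at most $K_1|a_t|^2$, because each $\ell_s^2$ has conditional mean at most one given the past at step $s$. Therefore
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P')\le\frac{K_1(K_1+K_2)}{2m}\le\frac{3\beta T^2h^2}{2m\delta^2}\to0 .$$
By Pinsker's inequality, uniformly over events $E$,
$$\mathsf Q(E\cap\mathcal G)\le\mathsf P(E)+o(1). \tag{6}$$

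**Step 3: Unknown cores prevent amplification.** Work under $\mathsf Q$ and condition on $F$. With probability $1-o(1)$, we have $\ell^2:=\max_t\ell_t^2\le1+\varepsilon/2$. Assume this, so that
$$\vartheta:=\beta\ell^2\rho_D\le1-\varepsilon/2.$$

Run the construction of $U,V$ with $b_t$ in place of $a_t$, using the same $g_e$. Stack the result as $\bar\zeta\in\mathbb R^{2m}\otimes\mathbb R^r$, and write $\bar\zeta(x)=(x^\top\otimes I)\bar\zeta$. Then
$$\bar\zeta=g+\mathcal A\bar\zeta,\qquad\mathcal A=\sqrt\beta\sum_j\big(A_j\otimes S^j+B_j\otimes S^{j\top}\big).$$
Here $g$ is a standard Gaussian vector independent of $(F,S)$. The matrix $A_j$ is $\sum\ell_te_tx_t^\top$, summed over right queries to slice $j$. The matrix $B_j$ is the same sum over left queries.

The queries in each sum are orthonormal, and so are all the $e_t$. Hence
$$\sum_jA_jA_j^\top\preceq\ell^2I,\qquad\sum_jB_jB_j^\top\preceq\ell^2I. \tag{7}$$

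We claim that for every $d\le D$, and every unit vector $x$ in either copy that is determined by $F$,
$$\mathsf E_S\|(x^\top\otimes I)\mathcal A^d\|_F^2\le r\vartheta^d. \tag{8}$$

Take $x$ to be a left vector; the other case is symmetric. For a word $w\in[n]^d$, put
$$c_w^\top=x^\top A_{w_1}B_{w_2}A_{w_3}\cdots,\qquad S_w=S^{w_1}S^{w_2\top}S^{w_3}\cdots .$$
Then $(x^\top\otimes I)\mathcal A^d=\beta^{d/2}\sum_wc_w^\top\otimes S_w$. Applying (7) one letter at a time gives $\sum_w|c_w|^2\le\ell^{2d}$.

Let $\Gamma_{ww'}=\mathsf E\operatorname{tr}(S_wS_{w'}^\top)$. Because $S$ is independent of $F$, the left side of (8) equals
$$\beta^d\sum_{w,w'}\Gamma_{ww'}\langle c_w,c_{w'}\rangle\le\beta^d\ell^{2d}\|\Gamma\|_F .$$
Introducing an independent copy of the cores,
$$\|\Gamma\|_F^2=\mathsf E\Big\|\sum_wS_w\otimes\tilde S_w\Big\|_F^2=\mathsf E\big\|\underbrace{\Psi\Psi^\top\Psi\cdots}_{d\text{ factors}}\big\|_F^2\le r^2\rho_D^{2d}.$$
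This proves (8).

Next we control powers beyond $D$. Summing (8) over a basis gives
$$\mathsf E\|\mathcal A^D\|_F^2\le2mr\vartheta^D\le2m^{-3}.$$
So the event $\mathcal H=\{\|\mathcal A^D\|\le1/m\}$ has probability at least $1-2/m$.

Put $\zeta^\circ=\sum_{d<D}\mathcal A^dg$. By (8) and Minkowski's inequality,
$$\mathsf E|\zeta^\circ(x)|^2\le r\,(1-\sqrt\vartheta)^{-2}\le h/4 .$$
In particular, $\mathsf E|\zeta^\circ|^2\le mh/2$.

Since $\bar\zeta=\zeta^\circ+\mathcal A^D\bar\zeta$, on $\mathcal H$ we have $|\bar\zeta-\zeta^\circ|\le2|\zeta^\circ|/m$. For $m\ge8$, it follows that
$$\mathsf E\big[\,|\bar\zeta(x)|^2\,\mathbf 1_{\mathcal H}\mid F\big]\le h. \tag{9}$$

**Step 4: Conclusion.** Apply (9) to the $T$ queries, and to the at most $2T$ basis vectors listed during the run. By Markov's inequality, $\bar\zeta$ satisfies (5) for all $t$ with probability at least $1-2\delta-o(1)$. In that case it coincides with the truncated construction, and $\mathcal G$ holds.

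Under $\mathsf Q$, the answers have the pure-noise law. So (6) bounds the total variation distance in part 1 by $2\delta+o(1)$.

For part 2, also apply (9) to an orthonormal basis of the output. Together with (6), this gives
$$\mathsf P\big(\|\hat PU\|_F^2\le kh/\delta\big)\ge1-3\delta-o(1).$$
Since $\delta$ is arbitrary, both parts follow. ∎

### E. Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* The summands of $\Psi$ are independent, symmetrically distributed orthogonal matrices. The matrix Rademacher inequality (Tropp 2012) gives
$$\mathsf P(\|\Psi\|\ge t)\le2r^2e^{-t^2/(2n)}.$$
With $\varepsilon=1/2$, it follows that $\rho_D\le C\sqrt{n\log m}$.

Take $\beta=c/\sqrt{n\log m}$ and $T=nq$. The assumptions give $T<m$ and $Tr\sqrt{\beta/m}\le rm^{-\eta}\to0$. By Theorem 3, the subspace in Lemma 2 satisfies $\|\hat PU\|^2=O_{\mathsf P}(r^2)=o(m)$. So with probability $1-o(1)$,
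$$\|\hat M-M\|_F^2\ge\|M\|_F^2/16\ge\beta mnr/36 .$$
With probability $1-o(1)$, all entries of $M$ are $O((r+\log m)/\sqrt m)$, so $M\in\mathcal M_r$. Dividing by $nm^2$ finishes the proof. ∎

*Proof of Theorem 4, part 1.* Put $\rho=2\sqrt{n-1}$ and fix $\varepsilon$ with $\beta\rho<1-\varepsilon$. By Theorem 3, it suffices to show that $\limsup\rho_D\le\rho$. We use three known facts, in which $u_1,\dots,u_n$ are free Haar unitaries.

- For fixed $n$ and $\eta>0$, the probability that $\|\sum_jS^j\otimes C_j\|>(1+\eta)\|\sum_ju_j\otimes C_j\|$ tends to zero as $r\to\infty$, uniformly over deterministic $r\times r$ matrices $C_j$ (Chen et al. 2024).
- If the $C_j$ are orthogonal, then $\|\sum_ju_j\otimes C_j\|=\|\sum_ju_j\|=\rho$. This is Fell's absorption principle together with Akemann and Ostrand (1976).
- On each connected component of $O(r)^{2n}$, a function that is $b$-Lipschitz in Frobenius norm exceeds its median by $\eta$ with probability at most $Ce^{-cr\eta^2/b^2}$ (Meckes 2019, Chapter 5).

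The first two facts give $\|\Psi\|\le\rho+o_{\mathsf P}(1)$. There are only $4^n$ components, each of equal probability, so the median on each is at most $\rho+o(1)$. The function $\|\Psi\|$ is $\sqrt{2n}$-Lipschitz and bounded by $n$. Hence, for each $\eta>0$ and large $m$,
$$\mathsf E\|\Psi\|^{2D}\le(\rho+2\eta)^{2D}+Cn^{2D}e^{-cr\eta^2/n}.$$
Since $D=o(r)$, the last term tends to zero. ∎

*Proof of Theorem 4, part 2.* Constants here depend on $n$ and $\beta$, and statements about random matrices hold with probability $1-o(1)$. The factorization below follows Lehner (1999). Bandeira et al. (2024) use free limits to locate outliers in related models.

*Noise.* Independent real Gaussian matrices $Z^j/\sqrt m$ converge strongly to free circular elements (Schultz 2005). That is, normalized traces and norms of all fixed polynomials in these matrices and their transposes converge. The same holds with fixed matrix coefficients.

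Realize the limits as $l_j+l_{n+j}^*$, where $l_1,\dots,l_{2n}$ are creation operators on full Fock space. They satisfy $l_i^*l_k=\delta_{ik}$, and each $l_i^*$ annihilates the vacuum.

For an edge of color $j$ from a left vertex $g$ to a right vertex $h$, put $\Lambda_{gh}=l_j$ and $\Lambda_{hg}=l_{n+j}$. Then $L(Z)$ converges to $\Lambda+\Lambda^*$. Edges at a vertex have distinct colors, so for every scalar vector $f$,
$$\Lambda^*\operatorname{diag}(f)\,\Lambda=\operatorname{diag}(Af).$$
Thus $\Lambda^*\Lambda=\Delta$ and $\|\Lambda^d\|^2=\|A^d\mathbf 1\|_\infty$. In particular, $\Lambda$ has spectral radius $\sqrt{\rho_0}$.

The limit of $H_0:=H(Z)$ is therefore
$$(I-\omega\Lambda)^*(I-\omega\Lambda),$$
which is positive and, by (2), invertible. Its inverse is $(I-\omega\Lambda)^{-1}(I-\omega\Lambda^*)^{-1}$, whose entrywise vacuum expectation is the identity matrix.

Strong convergence gives $H_0\succeq c_1I$. Approximating $1/t$ by polynomials shows that the normalized trace of block $(g,h)$ of $H_0^{-1}$ tends to $\delta_{gh}$. Since $H_0\succeq c_1I$, the algorithm reports no signal when $M=0$.

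*Signal.* Because $\mathcal T$ is a tree, we can choose $O_g\in O(r)$ recursively so that $O_gO_h^\top=S^j$ on each edge of color $j$, with $g$ left and $h$ right. Let $W$ be block diagonal, with block $UO_g/\sqrt m$ at a left vertex $g$ and $VO_h/\sqrt m$ at a right vertex $h$. Then $\|W\|\le2$, and
$$H(X)=H_0-\omega\sqrt\beta\;W(A\otimes I_r)W^\top. \tag{10}$$

Let $B$ be a matrix of bounded norm, independent of $U$ and $V$. Since $r=o(m)$, the Hanson–Wright inequality and a net argument give
$$\|U^\top BU-(\operatorname{tr}B)I\|=o(m),\qquad\|U^\top BV\|=o(m),$$
and likewise with $U$ and $V$ exchanged. Applying this to the blocks of $H_0^{-1}$ yields $\|W^\top H_0^{-1}W-I\|=o(1)$.

Let $f$ be a unit top eigenvector of $A\otimes I_r$, and put $v=H_0^{-1}Wf$. Then $|v|=O(1)$, and
$$v^\top H(X)v=1-\omega\sqrt\beta\,\rho_0+o(1).$$
By (2), $\lambda_{\min}(H(X))\le-c_2$.

Each color class is a matching, and $\|X^j\|\le(3+2\sqrt\beta)\sqrt m$. Hence $\|H(X)\|\le C_H$. So $C_HI-H(X)$ is positive semidefinite, with top eigenvalue at least $C_H+c_2$. A normalized Gaussian start has overlap at least $1/m$ with a top eigenvector. After $O(\log m)$ iterations the Rayleigh quotient is therefore at least $C_H$, which means $x^\top H(X)x\le0$.

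Finally, since $\mathcal T$ is bipartite, (10) gives
$$c_1\le x^\top H_0x\le2\omega\sqrt\beta\,\rho_0\,\big|(W^\top x)_{\rm left}\big|\,\big|(W^\top x)_{\rm right}\big| .$$
The last factor is at most 2. Hence $\sum_{g\text{ left}}|U^\top x_g|^2\ge cm$. Each of these $x_g$ lies in the output subspace, and $\sum_g|x_g|^2\le1$. Therefore $\|\hat PU\|^2\ge cm$. ∎
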